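\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{\textbf{A short proof of the capacity theorems for\\ Hadamard quantum broadcast channels}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Das, and Wilde found single-letter formulas for the classical, classical--quantum, and partially entanglement-assisted capacity regions of a finite-dimensional Hadamard broadcast channel. We give a shorter proof of all three. One operation serves for every converse: keep a random channel input and measure all the others with the rank-one measurement that defines the channel. This operation preserves purity, and a single application of the chain rule compares the entropies before and after it. Each converse then takes a few lines. For achievability we use the two general coding theorems of Yard, Hayden, and Devetak that the original proof uses. We show that the entanglement-assisted coding theorem, originally only sketched, is a corollary of the first of them.
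\end{abstract}

\section{Introduction}

A broadcast channel carries one sender's signal to several receivers \cite{Cover}. For a classical channel in which one receiver's output is a degraded copy of the other's, superposition coding \cite{Cover,Bergmans} is optimal. Gallager's converse \cite{Gallager} shows this by placing the stronger receiver's past outputs in an auxiliary random variable.

Yard, Hayden, and Devetak \cite{YHD} extended superposition coding to quantum channels (see also \cite{SW}). They noted that Gallager's auxiliary variable is then a quantum system, and they obtained matching converses for commuting outputs and for generalized dephasing channels. Hadamard channels, the complements of entanglement-breaking channels \cite{KMNR,Holevo05}, avoid this obstacle because they can be degraded through a measurement. Refs.~\cite{BHTW,WH} used this fact to compute trade-off capacities, and Wang, Das, and Wilde \cite{WDW} used it to determine three capacity regions of the associated broadcast channel. Their method has since been adapted to other models \cite{PDB,Pereg}.

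In this paper we reprove the three capacity theorems of \cite{WDW}, for all finite-dimensional Hadamard broadcast channels. The original argument builds a separate single-letter state for each task. Each construction adds two layers of spectral decompositions or purifications and carries the new registers through its own chain of inequalities. We avoid this in three steps.
\begin{enumerate}
\item We pass to a single channel use only once, and only for a state of the inputs and classical labels (Lemma~\ref{lem:main}). Quantum reference systems and shared entanglement are eliminated beforehand. Once the input entropy is tracked along with the two output entropies, the same lemma serves for all three tasks.
\item We measure the later inputs as well as the earlier ones. A pure codeword then collapses to a pure state of the remaining input. The ensemble required by the classical capacity theorem is therefore produced by the measurement itself.
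\item We treat the choice of which shared entangled pair to send as a classical input letter. Entanglement-assisted achievability then follows from unassisted superposition coding. This replaces the argument sketched in \cite{WDW}, which combines type classes, constant-composition codes, and the entanglement-assisted codes of \cite{HDW}.
\end{enumerate}

Several ingredients are not ours. The auxiliary variable $W$ is the one chosen in \cite{WDW}, following \cite{Gallager,YHD}. The comparisons for the two outputs in Lemma~\ref{lem:main} occur within the proofs of \cite{BHTW,WDW}, and the one for the weaker receiver goes back to Shor \cite{Shor02}. The third step combines position-based encoding \cite{AJW} with a second-moment form of the convex-split lemma \cite{ADJ}. The idea of deriving assisted codes from an unassisted coding theorem appears in \cite{Holevo02,Shor04}.

We assume no result of \cite{WDW}. Apart from two achievability theorems of \cite{YHD}, which hold for arbitrary broadcast channels and are stated below, we use Fano's inequality, Carath\'eodory's theorem, and the standard consequences of strong subadditivity \cite{Wilde}.

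Section~\ref{sec:channel} defines the channel and proves the reduction to one use. Sections~\ref{sec:cc}, \ref{sec:cq}, and~\ref{sec:ea} treat the three tasks in turn, and Section~\ref{sec:end} concludes. Throughout, Hilbert spaces are finite-dimensional, alphabets are finite, rates are nonnegative, and logarithms are to base two.

\section{Hadamard quantum broadcast channels}\label{sec:channel}

\subsection{Definition of the channel}

A Hadamard broadcast channel from Alice to Bob and Charlie is a map $\mathcal N_{A\to BC}(\sigma)=V\sigma V^\dagger$ given by an isometry
\begin{equation}
V=\sum_y |y\rangle_B\otimes|\psi^y\rangle_C\,\langle\phi^y|_A .
\end{equation}
Here the $|y\rangle$ are orthonormal, the $|\psi^y\rangle$ are unit vectors, and $\{|\phi^y\rangle\langle\phi^y|\}_y$ is a positive operator-valued measure (POVM). Let $Y$ be the outcome of this POVM on $A$. Measuring $B$ in the basis $\{|y\rangle\}$ implements the same POVM, and preparing $|\psi^Y\rangle$ reproduces Charlie's output. So in the chain
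\begin{equation}\label{eq:chain}
A\longrightarrow B\longrightarrow Y\longrightarrow C,
\end{equation}
each system can be simulated by a channel acting on the one before it. These are identities between channels, so they also hold when $A$ is entangled with other systems.

Given a state of the inputs, we evaluate entropies involving $B$, $C$, or $Y$ after applying the corresponding channel. We write $F^i$ for $F_1\cdots F_i$. Since $V$ is an isometry,
\begin{equation}\label{eq:iso}
H(BC)=H(A),\qquad\text{and}\qquad H(RB)=H(C)\ \text{ if the state of $RA$ is pure.}
\end{equation}
The system $R$ may be trivial. Both identities also hold for $n$ uses of the channel.

\subsection{Reduction to one channel use}

Let $\omega_{XA^n}$ be a state with $X$ classical. Draw $J$ uniformly and independently from $\{1,\dots,n\}$. Keep the input $A_J$, call it $A$, and measure every other input with the POVM $\{|\phi^y\rangle\langle\phi^y|\}_y$. Record
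\begin{equation}
U=(J,Y_1,\dots,Y_{J-1}),\qquad U'=(Y_{J+1},\dots,Y_n).
\end{equation}
We call the resulting state $\theta_{XUU'A}$ the \emph{reduction} of $\omega$. The procedure does not depend on $X$, so the next lemma also holds with any part of $X$ in place of $X$.

\begin{lemma}\label{lem:main}
The reduction satisfies
\begin{align}
H(F^n|X)_\omega&\le nH(F|XU)_\theta\qquad\text{for $F=A$ and $F=B$},\label{eq:up}\\
H(C^n|X)_\omega&\ge nH(C|XU)_\theta,\label{eq:down}\\
I(X;C^n)_\omega&\le nI(XU;C)_\theta.\label{eq:info}
\end{align}
If $A^n$ is pure given $X$, then $A$ is pure given $XUU'$.
\end{lemma}

\begin{proof}
For $F\in\{A,B,C\}$, the chain rule and the definition of $\theta$ give
\[
H(F^n|X)_\omega=\sum_{i=1}^n H(F_i|XF^{i-1})_\omega,\qquad
nH(F|XU)_\theta=\sum_{i=1}^n H(F_i|XY^{i-1})_\omega .
\]
Compare the sums term by term. In \eqref{eq:chain}, $A$ and $B$ come before $Y$, while $C$ comes after it. Data processing therefore gives \eqref{eq:up} and \eqref{eq:down}. Subtracting \eqref{eq:down} from
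\[
H(C^n)_\omega\le\sum_i H(C_i)_\omega=nH(C|J)_\theta\le nH(C)_\theta
\]
gives \eqref{eq:info}. Finally, if $A^n$ is in the state $|\omega^x\rangle$, then $J=i$ and the outcomes $(y_l)_{l\ne i}$ leave $A$ in the state proportional to the vector $\bigl(\bigotimes_{l\neq i}\langle\phi^{y_l}|_{A_l}\bigr)|\omega^x\rangle$.
\end{proof}

In every task below, Charlie decodes a message $M_2$, uniform on $M_C$ values, from $C^n$ with error probability at most $\varepsilon$. We always take $W=M_2U$. Fano's inequality, data processing, and \eqref{eq:info} then bound his rate in all three tasks:
\begin{equation}\label{eq:charlie}
(1-\varepsilon)\log M_C-1\le I(M_2;C^n)_\omega\le nI(W;C)_\theta .
\end{equation}

The regions in \cite{WDW} are stated without taking a closure. The following standard observation justifies this.

\begin{lemma}\label{lem:compact}
Let $K$ be a compact set of pairs $(\rho,b)$, with $\rho$ a state of $A$ and $b\in\mathbb R$. Consider all finite ensembles in which $(\rho^w,b^w)\in K$ has probability $p(w)$ and the channel input is $\rho^w$. The points $\bigl(\sum_w p(w)b^w,\,I(W;C)\bigr)$ form a compact set.
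\end{lemma}

\begin{proof}
The convex hull of $\{(\rho,b,H(C)_\rho):(\rho,b)\in K\}$ is compact by Carath\'eodory's theorem. Our set is its image under the continuous map $(\rho,b,c)\mapsto(b,H(C)_\rho-c)$.
\end{proof}

\section{Classical capacity region}\label{sec:cc}

\subsection{Definition of the task}

Let $M_1$ and $M_2$ be independent uniform messages with $M_B$ and $M_C$ values. An $(n,M_B,M_C,\varepsilon)$ code has input states $\rho^{m_1,m_2}_{A^n}$, a POVM on $B^n$ that guesses $M_1$, and a POVM on $C^n$ that guesses $M_2$. Both guesses must be correct with probability at least $1-\varepsilon$.

We call $(R_B,R_C)$ achievable if, for all $\varepsilon,\delta>0$ and all large $n$, such a code exists with $\log M_B\ge n(R_B-\delta)$ and $\log M_C\ge n(R_C-\delta)$. The capacity region is the closure of the set of achievable pairs. The same two definitions apply to the codes of the later sections.

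\subsection{Achievable rates for a general broadcast channel}

\begin{theorem}[{\cite[Theorem~1]{YHD}; see also \cite{SW}}]\label{thm:sup}
Let $z\mapsto\sigma^z_{BC}$ be a memoryless broadcast channel with classical input, and let $p_{WZ}$ be a distribution. A pair $(R_B,R_C)$ is achievable for classical communication if
\[
R_B\le I(Z;B|W),\qquad R_C\le\min\{I(W;B),I(W;C)\},
\]
evaluated on $\sum_{w,z}p_{WZ}(w,z)\,|w,z\rangle\langle w,z|\otimes\sigma^z_{BC}$. This remains true if Bob must also decode Charlie's message.
\end{theorem}

For a Hadamard broadcast channel, \eqref{eq:chain} gives $I(W;C)\le I(W;B)$. The minimum here, and in Theorems~\ref{thm:cqach} and~\ref{thm:eaach}, then equals $I(W;C)$.

\subsection{Classical capacity of a Hadamard broadcast channel}

\begin{theorem}[{\cite[Theorem~2]{WDW}}]\label{thm:cc}
A pair $(R_B,R_C)$ lies in the classical capacity region of a Hadamard broadcast channel if and only if
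\[
R_B\le I(Z;B|W)_\theta,\qquad R_C\le I(W;C)_\theta
\]
for some $\theta_{WZA}=\sum_{w,z}p_{WZ}(w,z)\,|w,z\rangle\langle w,z|\otimes\varphi^z_A$ with every $\varphi^z_A$ pure.
\end{theorem}

\begin{proof}
For achievability, apply Theorem~\ref{thm:sup} to $z\mapsto\mathcal N(\varphi^z)$.

For the converse, fix a code. Its success probability is linear in each codeword, so we may assume that the codewords are pure. Let $\theta$ be the reduction of the encoded state $\omega_{M_1M_2A^n}$, and put
\[
W=M_2U,\qquad Z=M_1M_2UU'.
\]
By Lemma~\ref{lem:main}, $A$ is pure given $Z$. Since $W$ is a function of $Z$, the state $\theta_{WZA}$ has the required form. Charlie's rate obeys \eqref{eq:charlie}, and Bob's obeys
\begin{align*}
(1-\varepsilon)\log M_B-1&\le I(M_1;B^n|M_2)_\omega&&\text{(Fano; $M_1,M_2$ independent)}\\
&=H(B^n|M_2)_\omega-H(C^n|M_1M_2)_\omega&&\text{(by \eqref{eq:iso})}\\
&\le n\bigl[H(B|W)_\theta-H(C|Z)_\theta\bigr]&&\text{(by \eqref{eq:up}, \eqref{eq:down}; condition on $U'$)}\\
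&=nI(Z;B|W)_\theta&&\text{(by \eqref{eq:iso}).}
\end{align*}

It remains to take the limit. Let $K$ consist of the pairs $(\text{average input},\,I(Z;B))$ of finite pure-state ensembles. This set is compact, being the image of the convex hull of $\{(\varphi,H(B)_\varphi):\varphi\text{ pure}\}$ under $(\rho,e)\mapsto(\rho,H(B)_\rho-e)$. By Lemma~\ref{lem:compact}, the points $(I(Z;B|W),I(W;C))$ form a compact set, so the stated region is closed. Letting $n\to\infty$ and $\varepsilon,\delta\to0$ along a subsequence on which these points converge shows that it contains every achievable pair.
\end{proof}

\section{Classical--quantum capacity region}\label{sec:cq}

\subsection{Definition of the task}

Here Alice sends a uniform message $M_2$ with $M_C$ values to Charlie and establishes entanglement with Bob. An $(n,M_B,M_C,\varepsilon)$ code has states $\rho^{m_2}_{RA^n}$ with $\dim R=M_B$, a decoding channel $B^n\to\widehat R$, and a POVM on $C^n$ with outcome $M_2'$. The final state must satisfy
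\begin{equation}\label{eq:cqerr}
\tfrac12\bigl\|\omega_{M_2M_2'R\widehat R}-\overline\Phi_{M_2M_2'}\otimes\Phi_{R\widehat R}\bigr\|_1\le\varepsilon,
\end{equation}
where $\overline\Phi$ is uniform and perfectly correlated and $\Phi$ is maximally entangled. Bob's rate is now denoted by $Q_B$.

\subsection{Achievable rates for a general broadcast channel}

In this section and the next, the single-letter states have the form
\begin{equation}\label{eq:ens}
\theta_{WRA}=\sum_w p_W(w)\,|w\rangle\langle w|_W\otimes\varphi^w_{RA},\qquad\text{every $\varphi^w_{RA}$ pure.}
\end{equation}

\begin{theorem}[{\cite[Theorem~3]{YHD}}]\label{thm:cqach}
For any quantum broadcast channel and any state \eqref{eq:ens}, a pair $(Q_B,R_C)$ is achievable for classical--quantum communication if
\[
Q_B\le I(R\rangle BW)_\theta,\qquad R_C\le\min\{I(W;B)_\theta,I(W;C)_\theta\}.
\]
This remains true if Bob must also decode Charlie's message.
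\end{theorem}

\subsection{Classical--quantum capacity of a Hadamard broadcast channel}

For a Hadamard broadcast channel and a state \eqref{eq:ens}, we have $H(R|W)=H(A|W)$ by purity and $H(RB|W)=H(C|W)$ by \eqref{eq:iso}. Hence
\begin{align}
I(R\rangle BW)&=H(B|W)-H(C|W),\label{eq:coh}\\
I(R;B|W)&=H(A|W)+H(B|W)-H(C|W).\label{eq:mut}
\end{align}
The right-hand sides depend only on $\theta_{WA}$. Any $\theta_{WA}$ with $W$ classical extends to a state \eqref{eq:ens}, by purifying its conditional states. So the two remaining converses need only produce $\theta_{WA}$.

\begin{theorem}[{\cite[Theorem~4]{WDW}}]\label{thm:cq}
A pair $(Q_B,R_C)$ lies in the classical--quantum capacity region of a Hadamard broadcast channel if and only if, for some state \eqref{eq:ens},
\[
Q_B\le I(R\rangle BW)_\theta,\qquad R_C\le I(W;C)_\theta .
\]
\end{theorem}

\begin{proof}
Achievability is Theorem~\ref{thm:cqach}.

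For the converse, we use only one consequence of \eqref{eq:cqerr}: with probability at least $1-\varepsilon$, both $M_2'=M_2$ and $R\widehat R$ passes the projective test $\Phi$. This probability is linear in each codeword, so we may assume that the codewords are pure.

The state $\tau=(I_R/M_B)\otimes\omega_{\widehat R}$ passes the test $\Phi$ with probability $M_B^{-2}$. Data processing under this test gives the Fano-type bound
\[
\log M_B+I(R\rangle\widehat R)_\omega=D(\omega_{R\widehat R}\|\tau)\ge2(1-\varepsilon)\log M_B-1 .
\]
Let $\theta$ be the reduction of $\omega_{M_2A^n}$, and put $W=M_2U$. Then
\begin{align*}
(1-2\varepsilon)\log M_B-1&\le I(R\rangle B^nM_2)_\omega&&\text{(data processing)}\\
&=H(B^n|M_2)_\omega-H(C^n|M_2)_\omega&&\text{(by \eqref{eq:iso})}\\
&\le n\bigl[H(B|W)_\theta-H(C|W)_\theta\bigr]&&\text{(Lemma~\ref{lem:main}).}
\end{align*}
By \eqref{eq:coh} and \eqref{eq:charlie}, these are the required bounds. Take the limit as in Theorem~\ref{thm:cc}, with $K$ the graph of the continuous function $\rho\mapsto H(B)_\rho-H(C)_\rho$.
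\end{proof}

\section{Partially entanglement-assisted classical capacity region}\label{sec:ea}

\subsection{Definition of the task}

The messages and the error criterion are those of Section~\ref{sec:cc}. In addition, Alice and Bob share a state $\Psi_{R_0'R_0}$, possibly mixed and of any finite dimension, that is independent of the messages. Alice encodes with a channel $\mathcal E^{m_1,m_2}_{R_0'\to A^n}$, Bob measures $R_0B^n$, and Charlie measures $C^n$.

\subsection{Achievable rates for a general broadcast channel}

\begin{theorem}[{\cite[Theorem~5]{WDW}}]\label{thm:eaach}
For any quantum broadcast channel and any state \eqref{eq:ens}, a pair $(R_B,R_C)$ is achievable with entanglement between Alice and Bob if
\[
R_B\le I(R;B|W)_\theta,\qquad R_C\le\min\{I(W;B)_\theta,I(W;C)_\theta\}.
\]
This remains true if Bob must also decode Charlie's message.
\end{theorem}

\begin{proof}
Fix $k$. For each channel use, let Alice and Bob share $k$ copies of every $\varphi^w_{RA}$. To send the letter $z=(w,j)$, Alice puts her half of the $j$th copy of $\varphi^w$ into the channel and discards her other halves. Let $\widetilde B$ consist of $B$ and all of Bob's halves. This defines a memoryless channel $z\mapsto\sigma^z_{\widetilde BC}$, and every code for it is an assisted code for the original channel.

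Apply Theorem~\ref{thm:sup}, choosing $w$ according to $p_W$ and $j$ uniformly. The state of $WBC$ is the same as for $\theta$, and $I(W;\widetilde B)\ge I(W;B)$. It therefore suffices to show that $I(Z;\widetilde B|W)\to I(R;B|W)_\theta$ as $k\to\infty$.

Fix $w$, let $\rho_{RB}$ be Bob's output on input $\varphi^w_{RA}$, and restrict $R$ and $B$ to the supports of $\rho_R$ and $\rho_B$. Bob's halves for labels other than $w$ are in a fixed state, uncorrelated with the rest, and can be ignored. Put
\[
\tau_j=\rho_{R_jB}\otimes\bigotimes_{l\ne j}\rho_{R_l},\qquad
\tau=\frac1k\sum_{j=1}^k\tau_j,\qquad
\sigma=\rho_B\otimes\bigotimes_{l=1}^k\rho_{R_l}.
\]
The letter $(w,j)$ gives Bob the state $\tau_j$, so
\[
I(Z;\widetilde B|W=w)=\frac1k\sum_jD(\tau_j\|\sigma)-D(\tau\|\sigma)=I(R;B)_\rho-D(\tau\|\sigma).
\]
The operator $\tau_j\sigma^{-1}$ equals $\rho_{R_jB}(\rho_{R_j}\otimes\rho_B)^{-1}$ and acts only on $R_jB$. For $l\ne j$, the marginal of $\tau_l$ on $R_jB$ is $\rho_{R_j}\otimes\rho_B$, and so $\Tr[\tau_j\sigma^{-1}\tau_l]=1$. For $l=j$, this trace is a constant $c$ independent of $j$ and $k$. Thus
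\[
0\le D(\tau\|\sigma)\le\log\Tr[\tau\sigma^{-1}\tau]=\log\Bigl(1+\frac{c-1}{k}\Bigr)\longrightarrow0 .
\]
The second inequality is Jensen's inequality applied to $D(\tau\|\sigma)=\sum_{s,t}a_s|\langle u_s|v_t\rangle|^2\log(a_s/b_t)$, where $(a_s,u_s)$ and $(b_t,v_t)$ are the eigenpairs of $\tau$ and $\sigma$.
\end{proof}

\subsection{Assisted capacity of a Hadamard broadcast channel}

\begin{theorem}[{\cite[Theorem~6]{WDW}}]\label{thm:ea}
A pair $(R_B,R_C)$ lies in the partially entanglement-assisted classical capacity region of a Hadamard broadcast channel if and only if, for some state \eqref{eq:ens},
\[
R_B\le I(R;B|W)_\theta,\qquad R_C\le I(W;C)_\theta .
\]
\end{theorem}

\begin{proof}
Achievability is Theorem~\ref{thm:eaach}.

For the converse, let $\omega_{M_1M_2R_0A^n}$ be the encoded state, let $\theta$ be the reduction of $\omega_{M_2A^n}$, and put $W=M_2U$. The encoder does not act on $R_0$, so $M_1$ is independent of $R_0M_2$. Hence
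\begin{align*}
(1-\varepsilon)\log M_B-1&\le I(M_1;B^n|R_0M_2)_\omega&&\text{(Fano)}\\
&\le H(B^n|M_2)_\omega+H(B^n|C^nM_2)_\omega\\
&=H(A^n|M_2)_\omega+H(B^n|M_2)_\omega-H(C^n|M_2)_\omega&&\text{(by \eqref{eq:iso})}\\
&\le n\bigl[H(A|W)_\theta+H(B|W)_\theta-H(C|W)_\theta\bigr]&&\text{(Lemma~\ref{lem:main}).}
\end{align*}
The second line uses the two forms of strong subadditivity, for each value of $M_2$:
\[
H(B^n|R_0)\le H(B^n),\qquad -H(B^n|M_1R_0)\le H(B^n|C^n).
\]
By \eqref{eq:mut} and \eqref{eq:charlie}, these are the required bounds. Take the limit as in Theorem~\ref{thm:cc}, with $K$ the graph of $\rho\mapsto H(A)_\rho+H(B)_\rho-H(C)_\rho$.
\end{proof}

\begin{remark}
As observed in \cite{WDW}, a common message of rate $R_{BC}$ can be added to each task, with $R_{BC}+R_C$ in place of $R_C$. Our proof covers this case. In the converses, let $M_2$ contain both of the messages that Charlie decodes. In the three coding theorems, Bob can decode all of $M_2$.
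\end{remark}

\section{Conclusion}\label{sec:end}

The three converses for a finite-dimensional Hadamard broadcast channel follow from one comparison. Conditioning on past values of $Y$ gives upper bounds on the entropies of $A^n$ and $B^n$, and a lower bound on the entropy of $C^n$. Every rate bound contains the conditional entropies of the first two with nonnegative coefficients, and that of the third with a negative coefficient. Measuring the remaining inputs supplies the pure states needed for classical communication.

The argument needs a classical system between $B$ and $C$ in \eqref{eq:chain}. It therefore does not decide whether the same formulas hold for all degradable isometric broadcast channels. Theorem~\ref{thm:eaach} has no such restriction, and its proof may be useful for other networks in which only some receivers share entanglement with the sender.

\begin{thebibliography}{99}

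\bibitem{Cover} T.~M. Cover. Broadcast channels. \emph{IEEE Trans. Inf. Theory} 18(1):2--14, 1972.

\bibitem{Bergmans} P.~P. Bergmans. Random coding theorem for broadcast channels with degraded components. \emph{IEEE Trans. Inf. Theory} 19(2):197--207, 1973.

\bibitem{Gallager} R.~G. Gallager. Capacity and coding for degraded broadcast channels. \emph{Problemy Peredachi Informatsii} 10(3):3--14, 1974.

\bibitem{YHD} J.~Yard, P.~Hayden, and I.~Devetak. Quantum broadcast channels. \emph{IEEE Trans. Inf. Theory} 57(10):7147--7162, 2011. arXiv:quant-ph/0603098.

\bibitem{SW} I.~Savov and M.~M. Wilde. Classical codes for quantum broadcast channels. \emph{IEEE Trans. Inf. Theory} 61(12):7017--7028, 2015. arXiv:1111.3645.

\bibitem{KMNR} C.~King, K.~Matsumoto, M.~Nathanson, and M.~B. Ruskai. Properties of conjugate channels with applications to additivity and multiplicativity. \emph{Markov Process. Related Fields} 13(2):391--423, 2007. arXiv:quant-ph/0509126.

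\bibitem{Holevo05} A.~S. Holevo. On complementary channels and the additivity problem. arXiv:quant-ph/0509101, 2005.

\bibitem{BHTW} K.~Br\'adler, P.~Hayden, D.~Touchette, and M.~M. Wilde. Trade-off capacities of the quantum Hadamard channels. \emph{Phys. Rev. A} 81:062312, 2010. arXiv:1001.1732.

\bibitem{WH} M.~M. Wilde and M.-H. Hsieh. The quantum dynamic capacity formula of a quantum channel. \emph{Quantum Inf. Process.} 11(6):1431--1463, 2012. arXiv:1004.0458.

\bibitem{WDW} Q.~Wang, S.~Das, and M.~M. Wilde. Hadamard quantum broadcast channels. \emph{Quantum Inf. Process.} 16:248, 2017. arXiv:1611.07651.

\bibitem{PDB} U.~Pereg, C.~Deppe, and H.~Boche. Quantum broadcast channels with cooperating decoders: an information-theoretic perspective on quantum repeaters. \emph{J. Math. Phys.} 62:062204, 2021. arXiv:2011.09233.

\bibitem{Pereg} U.~Pereg. Communication over entanglement-breaking channels with unreliable entanglement assistance. \emph{Phys. Rev. A} 108:042616, 2023. arXiv:2305.17692.

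\bibitem{HDW} M.-H. Hsieh, I.~Devetak, and A.~Winter. Entanglement-assisted capacity of quantum multiple-access channels. \emph{IEEE Trans. Inf. Theory} 54(7):3078--3090, 2008. arXiv:quant-ph/0511228.

\bibitem{Shor02} P.~W. Shor. Additivity of the classical capacity of entanglement-breaking quantum channels. \emph{J. Math. Phys.} 43(9):4334--4340, 2002. arXiv:quant-ph/0201149.

\bibitem{AJW} A.~Anshu, R.~Jain, and N.~A. Warsi. Building blocks for communication over noisy quantum networks. \emph{IEEE Trans. Inf. Theory} 65(2):1287--1306, 2019.

\bibitem{ADJ} A.~Anshu, V.~K. Devabathini, and R.~Jain. Quantum communication using coherent rejection sampling. \emph{Phys. Rev. Lett.} 119:120506, 2017.

\bibitem{Holevo02} A.~S. Holevo. On entanglement-assisted classical capacity. \emph{J. Math. Phys.} 43(9):4326--4333, 2002. arXiv:quant-ph/0106075.

\bibitem{Shor04} P.~W. Shor. The classical capacity achievable by a quantum channel assisted by limited entanglement. \emph{Quantum Inf. Comput.} 4:537--545, 2004.

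\bibitem{Wilde} M.~M. Wilde. \emph{Quantum Information Theory}, second edition. Cambridge University Press, 2017.

\end{thebibliography}

\end{document}
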